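# Exact Review-Period Sensitivity in Fluid Queue Scheduling with Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When servers can be reassigned only at periodic reviews, the cost of operating a multiclass queue depends on the review-period length. Talpur and Sarhangian (2026) determined the monotonicity and curvature of the fluid value function for two classes and long review periods, and in one clearing regime for more classes. We study the same fluid model with any number of classes, distinct $c\mu$ indices, and positive initial queues. We characterize the optimal policy through one capacity price per period. This yields both one-sided derivatives at every review length, the second derivative outside a locally finite set, and a closed form for short review periods. When the horizon exceeds an explicit threshold $\Theta$, we identify all review lengths at which the first period optimally clears every class except possibly the last. On this range the value function is convex and then concave, and it is nondecreasing beyond $\Theta$. With three or more classes it can first decrease, and no smaller monotonicity threshold is valid for all values of the lowest $c\mu$ index.

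**Key words:** scheduling, discrete review, fluid model, duality, sensitivity analysis

## 1. Introduction

In many service systems, staff can be moved between queues only when a shift begins. A queue that empties during a shift then holds capacity that the other queues cannot use. Chan et al. (2021) studied this effect in a fluid model of nurse staffing and showed that it can make the $c\mu$ rule suboptimal.

Talpur and Sarhangian (2026), hereafter TS, asked how the optimal fluid cost $V(\delta)$ depends on the review length $\delta$. Their Theorem 1 bounds the optimal allocations from below. Their Theorems 2 and 3 express $V'$ and $V''$ at regular points through derivatives of the continuation value and, for $V''$, of the optimal policy. For two classes, their Theorems 4–7 give the monotonicity and curvature of $V$ once class 1 can be cleared in one period.

For $K$ classes, the strongest result we know is Theorem 8 of TS. It gives the signs of $V'$ and $V''$ at a regular point, assuming that the optimal policy clears classes $1,\dots,K-1$ strictly inside the first period and leaves class $K$ nonempty. It does not say which review lengths satisfy this assumption. It also excludes queues that clear exactly at a review epoch, which can happen on whole intervals of $\delta$. We remove these restrictions and find behavior that has no two-class counterpart.

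Our approach is to price capacity and exploit the homogeneity of the fluid model. Dual variables are a standard tool in fluid scheduling (Pullan 1993, Avram et al. 1995). Our index is a period-integrated costate, as in the sampled-data maximum principle of Bourdin and Trélat (2016), and is related to the marginal values used by TS. Averaging an optimal continuous control over each period is also standard (e.g., Bourdin and Trélat 2017). Square-root capacity allocations go back to Kleinrock (1964). TS use one to prove their Theorem 8, and the quantity we call $\Theta_k$ appears in their single-period example. Our contributions are as follows.

- **Structure of the optimal policy.** We give a necessary and sufficient price rule and prove that the optimal trajectory is unique (Theorem 1).
- **Sensitivity without regularity assumptions.** We compute both one-sided derivatives at every $\delta$ and confine the kinks to an explicit set. We compute $V''$ outside a locally finite set. Neither formula contains derivatives of the policy or of a continuation value (Theorems 2 and 3).
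- **Short review periods.** Below an explicit review length, $V$ is an explicit piecewise quadratic. If class 1 can be cleared before the horizon, $V$ is not monotone on any neighborhood of zero (Theorem 4).
- **Long review periods.** Our main result, Theorem 5, assumes that the horizon exceeds $\Theta_{K-1}$. It determines exactly when the first period clears classes $1,\dots,K-1$, and gives the value, monotonicity, and curvature of $V$ on that whole range. In particular, $V$ is nondecreasing beyond $\Theta_{K-1}$. For $K\ge3$, this is the best threshold that does not depend on the lowest $c\mu$ index (Theorem 6).

Section 2 states the model and Section 3 gives the price rule. Section 4 contains the general sensitivity formulas, and Sections 5 and 6 treat short and long review periods. Section 7 presents two examples and Section 8 concludes. The proofs are collected in the Appendix.

### 1.1. Notation

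We write $a^+=\max\{a,0\}$, and $V'_-$ and $V'_+$ for left and right derivatives. A set of review lengths is *locally finite* if it has finitely many points in $[\varepsilon,T]$ for every $\varepsilon>0$.

## 2. Problem Description

We use the fluid model of TS, measured in units of work. There are $K\ge2$ classes. Class $k$ has initial queue $x^k$, arrival rate $\lambda^k$, service rate $\mu^k$, and holding cost rate $h^k$. Put
$$w_k=x^k/\mu^k,\qquad \rho_k=\lambda^k/\mu^k,\qquad c_k=h^k\mu^k .$$
Throughout, we assume $w_k>0$, $\rho_k\ge0$, and $c_1>\dots>c_K>0$.

For a horizon $T$ and a review length $\delta>0$, let $n=\lceil T/\delta\rceil$, $t_i=\min\{i\delta,T\}$, and $\Delta_i=t_i-t_{i-1}$. A policy consists of allocations $u_{k,i}\ge0$ with $\sum_ku_{k,i}=1$ for $i=1,\dots,n$. The workloads start at $y_k(0)=w_k$ and follow
$$y_k(t_{i-1}+s)=\big(y_k(t_{i-1})+s(\rho_k-u_{k,i})\big)^+,\qquad 0\le s\le\Delta_i .$$
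The value function, denoted $v_1(\mathbf x_1,\delta)$ in TS, is
$$V(\delta)=\min_u C(u),\qquad C(u)=\sum_kc_k\int_0^Ty_k(t)\,dt .$$

Let $W_k=\sum_{l\le k}w_l$ and $r_k=1-\sum_{l\le k}\rho_l$, with $W_0=0$ and $r_0=1$. Define
$$\tau_k=\frac{W_k}{r_k},\qquad \Theta_k=\frac1{r_k}\sum_{l\le k}w_l\sqrt{\frac{c_l}{c_k}},$$
both taken to be infinite if $r_k\le0$. These sequences increase strictly while finite, and $\tau_k\le\Theta_k$. The time $\tau_k$, written $\tilde\delta^k$ in TS, is the earliest time at which classes $1,\dots,k$ can all be empty.

Under the continuous-time $c\mu$ rule, $\sum_{l\le k}y_l(t)=(W_k-r_kt)^+$. With $c_{K+1}=0$, its cost is
$$V(0)=\sum_k(c_k-c_{k+1})\int_0^T(W_k-r_kt)^+dt .$$

## 3. Structure of the Optimal Fluid Policy

Suppose that capacity in period $i$ has price $\beta_i\ge0$. Clearing one unit of class-$k$ work in $s$ time units costs $c_ks/2$ for holding and $\beta_i/s$ for capacity. The least such cost and the best clearing time are
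$$B_{k,i}=\inf_{0<s\le\Delta_i}\Big\{\frac{c_ks}2+\frac{\beta_i}s\Big\},\qquad \sigma_{k,i}=\min\Big\{\Delta_i,\sqrt{2\beta_i/c_k}\Big\}.$$
The work can instead be postponed. This leads to unit costs $\pi_{k,i}$ and indices $\Gamma_{k,i}$, defined by
$$\pi_{k,n}=0,\qquad \pi_{k,i-1}=\min\{B_{k,i},\ \pi_{k,i}+c_k\Delta_i\},\qquad \Gamma_{k,i}=\Delta_i\pi_{k,i}+\frac{c_k\Delta_i^2}2 .$$
By backward induction, $\pi_{k,i}$ is nonincreasing in $k$. Hence $\Gamma_{1,i}>\dots>\Gamma_{K,i}>0$. Finally, put
$$D(\beta)=\sum_kw_k\pi_{k,0}+\sum_{k,i}\rho_k\min\{\beta_i,\Gamma_{k,i}\}-\sum_i\beta_i .$$

**Theorem 1.** *For every $\delta>0$, $V(\delta)=\max_{\beta\ge0}D(\beta)$. A policy $u$ and a price vector $\beta\ge0$ are both optimal if and only if, for all $k$ and $i$, with $y=y_k(t_{i-1})$,*
$$\begin{cases}u_{k,i}=0,&\text{if }\Gamma_{k,i}<\beta_i,\\ 0\le u_{k,i}\le\rho_k+y/\Delta_i,&\text{if }\Gamma_{k,i}=\beta_i,\\ u_{k,i}=\rho_k+y/\sigma_{k,i},&\text{if }\Gamma_{k,i}>\beta_i>0,\\ y=0\text{ and }u_{k,i}\ge\rho_k,&\text{if }\beta_i=0.\end{cases}\tag{1}$$
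*All optimal policies generate the same workload trajectory.*

If a class is served in a period, every class of higher priority has an index above the price and ends that period empty. This recovers Theorem 1 of TS. Rule (1) also determines how early each class clears.

We use the following terms for the optimal trajectory.

- Let $j_i$ be the first nonempty class at $t_i$, with $j_i=K+1$ if there is none.
- A class that clears stays empty (Lemma 1). We write $m_k$ for the period in which class $k$ clears and put $\sigma_k=\sigma_{k,m_k}$. The class is *free* if $\beta_{m_k}=c_k\sigma_k^2/2$. Otherwise it clears exactly at the end of the period.
- An epoch $t_i$, $i\ge1$, is *linked* if $j_i\le K$ and $u_{j_i,i}>0$.
- Among the periods that begin with a nonempty system, a *block* is a maximal run joined by linked epochs. A block is *open* if it ends at $T$ and $T$ is linked. Otherwise it is *closed*.

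## 4. First- and Second-Order Sensitivity Analysis

### 4.1. First-Order Sensitivity

Let $\mathcal P$ be the set of optimal price vectors, and let $e=\sum_kc_ky_k(T)$ be the terminal cost rate of the optimal trajectory. Let $\mathcal D^*$ be the set of $\delta$ such that
$$W_k-W_l=\delta\,(b\,r_k-a\,r_l)\tag{2}$$
for some integers $0\le l<k\le K-1$ and $0\le a<b<T/\delta$, with $a=0$ exactly when $l=0$. This set is locally finite.

**Theorem 2.** *At every $\delta>0$, both one-sided derivatives of $V$ exist, and*
$$\delta V'_+=2V-Te-\min_{\beta\in\mathcal P}\sum_kw_k\pi_{k,0},\qquad \delta V'_-=2V-Te-\max_{\beta\in\mathcal P}\sum_kw_k\pi_{k,0}.\tag{3}$$
*In particular, $V$ is continuous and $V'_-\le V'_+$. If $\delta\notin\mathcal D^*$, the optimal price vector is unique and $V$ is differentiable at $\delta$.*

The case $l=0$ of (2) gives the points $\tau_k/b$ singled out by TS. Example 2 shows that the other cases are needed when $K\ge3$.

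### 4.2. Second-Order Sensitivity

Within a block, set $g_i=1$ for its last period and $g_i=g_{i+1}\,\delta/\sigma_{j_i,i+1}$ for each earlier period. Summing over the classes that clear in the block, define
$$N=\sum_k\frac{w_k\,g_{m_k}}{\sigma_k},\qquad Q=\sum_{k\text{ free}}\frac{y_k(t_{m_k-1})\,g_{m_k}^2}{c_k\sigma_k^3}.$$
Put $\xi=N/Q$ for a closed block and $\xi=c_{j_n}\Delta_nT$ for an open block.

**Theorem 3.** *Outside a locally finite subset of $(0,T)$, $V$ is real analytic, every closed block has $Q>0$, and*
$$\delta^2V''=2\delta V'-2V+\sum_{\text{blocks}}\big(2N\xi-Q\xi^2\big)+\sum_{k\ge j_n}c_k\big(2w_kT+(\rho_k-u_{k,n})T^2\big).\tag{4}$$

At such points, both derivatives can therefore be read from the solution at that one review length.

## 5. Short Review Periods

If $\tau_1\ge T$, class 1 always receives all capacity and $V$ is constant. Suppose instead that $\tau_1<T$. Let $\kappa$ be the largest $k\le K-1$ with $\tau_k<T$, and put
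$$H=\min\{T,\tau_K\},\qquad \delta_0=\min_{k\le\kappa}\frac{2c_{\kappa+1}(H-\tau_k)}{c_k+c_{\kappa+1}}>0 .$$

**Theorem 4.** *Assume $\tau_1<T$, and let $\theta_k$ be the fractional part of $\tau_k/\delta$. For $0<\delta\le\delta_0$,*
$$V(\delta)=V(0)+\frac{\delta^2}2\sum_{k\le\kappa}(c_k-c_{k+1})\,r_k\,\theta_k(1-\theta_k).\tag{5}$$
*The kinks of $V$ in $(0,\delta_0)$ are exactly the points of that interval of the form $\tau_k/b$, with $k\le\kappa$ and $b\in\mathbb N$. Moreover, $V$ is not monotone on any interval $(0,\varepsilon)$.*

Each clearing time contributes a separate penalty, which vanishes when that time is a review epoch. This accounts for unequal valleys of the kind that TS observed numerically with three classes.

## 6. Long Review Periods

### 6.1. Definitions

Write $r=r_{K-1}$, $\tau=\tau_{K-1}$, and $\Theta=\Theta_{K-1}$, and assume $\Theta<T$. Put $\bar\delta=\min\{T,\Theta_K\}$, so that $\tau\le\Theta<\bar\delta$. Define
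$$A(z)=\sum_{k<K}w_k\max\Big\{1,\frac{\sqrt{c_k}}z\Big\},\qquad \varphi(a)=\min\Big\{T,\frac{w_K+a}{r_K}\Big\},$$
with $\varphi\equiv T$ if $r_K\le0$.

At the first-period price $z^2\delta^2/2$, clearing classes $1,\dots,K-1$ takes capacity $A(z)/\delta$ beyond their arrival loads. Class $K$ then stays nonempty until $\varphi(A(z))$. Two values of $z$ matter:

- For $\delta\ge\tau$, let $z_b$ be the least $z>0$ with $A(z)\le r\delta$. At this price class $K$ is *blocked*, since no capacity is left for it.
- For $\delta<\bar\delta$, let $z_s$ be the unique positive root of $\delta(z^2+c_K)=2c_K\varphi(A(z))$. At this price class $K$ can be *served*.

For $\delta\in[\tau,\bar\delta)$, set $z=\max\{z_b,z_s\}$ and $f=\varphi(A(z))$. Let $\hat\delta$ be the supremum of the $\delta$ in this interval with $z_b\ge z_s$, and let $\hat\delta=\tau$ if there are none.

Finally, let $\underline\delta$ be the least $\delta\in[\tau,T]$ such that
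$$z_b^2\le c_{K-1}+\Psi\Big(\frac{\varphi(r\delta)}\delta-1\Big),\quad\text{where}\quad \Psi(v)=\inf_{0<s\le1}\Big\{c_{K-1}s+c_K\frac{v^2-((v-1)^+)^2}s\Big\}.\tag{6}$$
All of these quantities are determined by scalar equations in the problem data.

### 6.2. Monotonicity and Curvature

**Theorem 5.** *Assume $\Theta_{K-1}<T$. Then $\tau\le\underline\delta\le\min\{\Theta,\hat\delta\}$, and the following statements hold. Some of the intervals may be degenerate.*

*(i) Value. For $\delta\le T$, the optimal policy clears classes $1,\dots,K-1$ in the first period if and only if $\delta\ge\underline\delta$. For $\delta\in[\underline\delta,\bar\delta)$, class $k<K$ clears at time $\delta\min\{1,z/\sqrt{c_k}\}$, and*
$$V=\frac\delta2\sum_{k<K}w_k\min\{c_k,z\sqrt{c_k}\}+c_K\Big[(w_K+A(z))f-\frac{r_Kf^2}2-\frac{A(z)\delta}2\Big],\tag{7}$$
$$V'=c_KA(z)\frac{f-\delta}\delta-\frac12\sum_{k<K}w_k(z^2-c_k)^+,\tag{8}$$
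*where (8) is a right derivative at $\underline\delta$. For $\Theta_K\le\delta\le T$, $V=(\sum_kw_k\sqrt{c_k})^2/(2r_K)$.*

*(ii) Monotonicity. There is $\delta_m\in[\underline\delta,\Theta]$ such that $V$ is strictly decreasing on $[\underline\delta,\delta_m]$, strictly increasing on $[\delta_m,\bar\delta]$, and constant on $[\bar\delta,T]$.*

*(iii) Curvature. There is $\delta_c\in[\delta_m,\hat\delta]$ such that $V$ is convex on $[\underline\delta,\delta_c]$ and concave on $[\delta_c,T]$. On $(\underline\delta,\hat\delta)$, $V'$ is concave and, apart from finitely many points,*
$$V''=r\Big(\frac{Yz^3}Z+c_K\chi\Big),\qquad Y=\sum_{k<K:\,c_k<z^2}w_k,\qquad Z=\sum_{k<K:\,c_k>z^2}w_k\sqrt{c_k},\tag{9}$$
*where $\chi=\rho_K/r_K$ if $f<T$ and $\chi=-1$ if $f=T$. On $(\hat\delta,\bar\delta)$, $V$ is linear while $z\ge\sqrt{c_1}$ and strictly concave afterward.*

This contains Theorem 8 of TS. Indeed, if all of classes $1,\dots,K-1$ clear strictly inside the first period, then $\tilde z=\sqrt{2\beta_1}/\delta<\sqrt{c_{K-1}}$. Hence $r\delta\ge A(\tilde z)>r\Theta$, so that $\delta>\Theta$. In that regime the sum in (8) vanishes and $Y=0$.

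The new terms come from classes that clear exactly at the first review. A longer period lets such a class release capacity to more expensive classes, and this can lower the total cost.

**Remark 1.** Suppose that $\Theta_{j-1}<T<\tau_j$ for some $2\le j<K$, as can happen in an overloaded system. In the problem restricted to classes $1,\dots,j$, class $j$ never clears, so $\Gamma_{j,i}\le\beta_i$ for every $i$. The same prices satisfy (1) when the remaining classes are added and left unserved. The two value functions differ by a constant, so Theorem 5 with $j$ in place of $K$ describes the shape of $V$.

### 6.3. Sharpness of the Threshold

For two classes, $\Theta=\tau$, so the decreasing interval is degenerate. This is special to $K=2$.

**Theorem 6.** *Let $K\ge3$. Fix all data except $c_K$, with $\Theta_{K-1}<T$. For all sufficiently small $c_K>0$,*
$$\underline\delta\le\Theta_{K-1}-c_K^{3/4}<\delta_m\le\Theta_{K-1}.$$
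*For these $c_K$, the least $\delta^*$ such that $V$ is nondecreasing on $[\delta^*,T]$ equals $\delta_m$. It tends to $\Theta_{K-1}$ as $c_K\downarrow0$.*

The ratio $\Theta_{K-1}/\tau_{K-1}$ is unbounded as $c_1$ grows. Thus, for $K\ge3$, no fixed multiple of $\tau_{K-1}$ is a monotonicity threshold for all instances.

## 7. Numerical Examples

In their four-class example, TS observed monotonicity beyond $\tau_{K-1}$ and kinks only at the points $\tau_k/b$. The following exact examples show that neither property holds in general.

**Example 1.** Let $w=(1,1,\frac54)$, $\rho=(\frac14,\frac14,\frac14)$, $c=(72,18,1)$, and $T=40$. Then $\tau_2=4$ and $\Theta_2=6$. At $\delta=5$ we have $z_b^2=32$ and $\varphi(r\delta)=15$. Condition (6) reads $32\le18+2\sqrt{54}$, which holds. On $[5,6]$ we have $z=z_b$, and (8) gives
$$V'(\delta)=\frac{\delta+23}2-\frac{144}{(\delta-2)^2}.$$
Thus $V'(5)=-2$, and $V$ decreases until $\delta_m\approx5.196$.

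**Example 2.** Let $w=(\frac12,\frac12,\frac1{16})$, $\rho=(\frac12,\frac18,\frac1{16})$, $c=(64,4,1)$, $T=6$, and $\delta=2$. Consider the allocations $(1,0,0)$, $(\frac12,\frac12,0)$, and $(\frac12,\frac18,\frac38)$. They satisfy (1) exactly for the prices $(32,\beta_2,\frac12)$ with $8\le\beta_2\le12$. The unit costs $\pi_{k,0}$ are $64$, $12+\beta_2/2$, and $5$. By (3), $V'_+(2)-V'_-(2)=\frac12$. Since $\tau_1=1$ and $\tau_2=\frac83$, this kink is not of the form $\tau_k/b$.

## 8. Conclusions

Capacity prices give explicit review-period sensitivities for any number of classes. With three or more classes, being able to clear the first $K-1$ classes in one period does not guarantee that more frequent review helps. For horizons longer than $\Theta_{K-1}$, shortening the review period within $[\Theta_{K-1},T]$ never increases the cost.

Some questions remain open. Between $\delta_0$ and $\underline\delta$, Theorems 2 and 3 give the derivatives, but we do not classify their signs. In particular, when $\delta_m=\underline\delta$, $V$ may be monotone on a larger interval than Theorem 5 shows. Our results also concern only the fluid model. It would be useful to know at what scale the decreasing interval appears in the stochastic system.

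## References

Avram F, Bertsimas D, Ricard M (1995) Fluid models of sequencing problems in open queueing networks: An optimal control approach. Kelly FP, Williams RJ, eds. *Stochastic Networks* (Springer), 199–234.

Bochnak J, Coste M, Roy M-F (1998) *Real Algebraic Geometry* (Springer).

Bourdin L, Trélat E (2016) Optimal sampled-data control, and generalizations on time scales. *Math. Control Relat. Fields* 6(1):53–94.

Bourdin L, Trélat E (2017) Linear-quadratic optimal sampled-data control problems: Convergence result and Riccati theory. *Automatica* 79:273–281.

Chan CW, Huang M, Sarhangian V (2021) Dynamic server assignment in multiclass queues with shifts, with applications to nurse staffing in emergency departments. *Oper. Res.* 69(6):1936–1959.

Danskin JM (1967) *The Theory of Max-Min* (Springer).

Kleinrock L (1964) *Communication Nets: Stochastic Message Flow and Delay* (McGraw-Hill).

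Pullan MC (1993) An algorithm for a class of continuous linear programs. *SIAM J. Control Optim.* 31(6):1558–1577.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Talpur MM, Sarhangian V (2026) Review-period sensitivity in multiclass queue scheduling. arXiv:2608.29398.

## Appendix: Proofs

### A.1. Proof of Theorem 1

The quantity $B_{k,i}$ is strictly increasing in $\beta_i$ and equals $\pi_{k,i}+c_k\Delta_i$ when $\beta_i=\Gamma_{k,i}$. Hence
$$\pi_{k,i-1}=B_{k,i}\ \text{ if }\beta_i\le\Gamma_{k,i},\qquad \pi_{k,i-1}=\pi_{k,i}+c_k\Delta_i\ \text{ if }\beta_i\ge\Gamma_{k,i}.\tag{10}$$

Fix $k$, $i$, and a starting workload $y\ge0$. For $u\ge0$, consider the convex function
$$G(u)=c_k\int_0^{\Delta_i}(y+s(\rho_k-u))^+ds+\beta_iu+\pi_{k,i}\big(y+\Delta_i(\rho_k-u)\big)^+ .$$
For $u\le\rho_k+y/\Delta_i$,
$$G(u)=y(\pi_{k,i}+c_k\Delta_i)+\rho_k\Gamma_{k,i}+(\beta_i-\Gamma_{k,i})u .$$
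For larger $u$ and $y>0$, $G(u)=y(c_ks/2+\beta_i/s)+\rho_k\beta_i$, where $s=y/(u-\rho_k)<\Delta_i$. For larger $u$ and $y=0$, $G(u)=\beta_iu$. If $\beta_i\ge\Gamma_{k,i}$, then $\beta_i\ge c_k\Delta_i^2/2$, and both of these expressions increase strictly in $u$. Using (10), we obtain
$$\inf G=y\,\pi_{k,i-1}+\rho_k\min\{\beta_i,\Gamma_{k,i}\},$$
and the infimum is attained exactly at the allocations in (1).

For any nonnegative allocations, let $\epsilon_{k,i}=G(u_{k,i})-\inf G\ge0$, evaluated at $y=y_k(t_{i-1})$. The terms $\pi_{k,i}y_k(t_i)$ telescope, so
$$C(u)+\sum_i\beta_i\Big(\sum_ku_{k,i}-1\Big)=D(\beta)+\sum_{k,i}\epsilon_{k,i}.\tag{11}$$
Choosing allocations forward in time makes all the $\epsilon_{k,i}$ arbitrarily small. Thus $D$ is the Lagrangian dual function.

The cost $C$ is finite, convex, and nonincreasing in each allocation. Relaxing the capacity constraints to $\sum_ku_{k,i}\le1$ therefore leaves the value unchanged. The relaxed constraints can be satisfied strictly, so there is no duality gap and the dual maximum is attained (Rockafellar 1970, Section 28). By (11), a policy and a price vector are both optimal exactly when every $\epsilon_{k,i}$ vanishes. This is (1).

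For uniqueness, fix an optimal $\beta$ and proceed forward in time. If $\beta_i>0$, at most one class has index $\beta_i$. Rule (1) fixes the other allocations, and the capacity constraint fixes the remaining one. If $\beta_i=0$, all classes are empty throughout period $i$. ∎

### A.2. Two Lemmas

Call a closed block *aligned* if it ends before $T$ with a nonempty system, and every class that clears in it does so exactly at the end of a period.

**Lemma 1.** *The following hold for every optimal policy and optimal price vector.*

*(a) The sequence $j_i$ is nondecreasing, and classes $k>j_i$ receive no service before $t_i$. If $j_{i-1}\le K$, then in period $i$ each class $k<j_{i-1}$ receives $\rho_k$ and class $j_{i-1}$ receives positive capacity. If $j_{i-1}=K+1$, then $\beta_i=0$.*

*(b) If class $k$ clears, it does so at time $t_{m_k-1}+\sigma_k$, and $\pi_{k,0}=c_kt_{m_k-1}+B_{k,m_k}$. Otherwise $\pi_{k,0}=c_kT$.*

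*(c) If $t_i$ is linked, then $\beta_i=\Delta_iB_{j_i,i+1}+c_{j_i}\Delta_i^2/2$, where $B_{k,n+1}:=0$.*

*(d) A class that clears in period $n$, or in the period in which the system empties, is free.*

*(e) If no block is aligned, the optimal prices are unique and every closed block contains a free class. If some block is aligned, then $\delta\in\mathcal D^*$.*

*Proof.* (a) Let $j=j_{i-1}$. We have $r_{j-1}>0$, since classes $1,\dots,j-1$ were emptied from positive initial workloads. When $\beta_i>0$, each empty class receives at most $\rho_k$. If $j=K+1$, this would leave capacity unassigned, so $\beta_i=0$ and the system stays empty.

If $j\le K$, then $\beta_i>0$, so some class $l\ge j$ is served. Hence $\Gamma_{j,i}\ge\Gamma_{l,i}\ge\beta_i$. By the strict ordering of the indices, class $j$ is served, and the classes $k<j$ receive $\rho_k$ and stay empty. If $j_i\le K$, class $j_i$ ends the period nonempty, so $\Gamma_{j_i,i}\le\beta_i$ and later classes receive nothing. They received nothing in earlier periods because $j_i$ is nondecreasing.

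(b) If class $k$ ends period $i$ nonempty, then $\Gamma_{k,i}\le\beta_i$. In period $m=m_k$ it is served, so $\Gamma_{k,m}\ge\beta_m$. The formulas for $\pi_{k,0}$ follow from (10). The clearing time follows from (1); when $\Gamma_{k,m}=\beta_m$, the class clears at the end of the period and $\sigma_{k,m}=\Delta_m$.

(c) Class $j_i$ is served but not cleared, so $\beta_i=\Gamma_{j_i,i}$. If $i<n$, it is served again in period $i+1$, so $\pi_{j_i,i}=B_{j_i,i+1}$ by (10).

(d) In both cases $\pi_{k,m_k}=0$, using (a) in the second. Hence $\beta_{m_k}\le\Gamma_{k,m_k}=c_k\Delta_{m_k}^2/2$.

(e) By (c), consecutive prices in a block are strictly increasing functions of one another. One price therefore determines them all. In an open block, (c) fixes $\beta_n$.

The last period of a closed block clears some class, by (a). If the block is not aligned, either some class clears strictly inside a period or (d) applies. That class is free for every optimal $\beta$, so its clearing time fixes a price. The prices after the system empties are zero. This proves the first claim.

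An aligned block runs from $a\delta$ to $b\delta<T$ and clears classes $l+1,\dots,k$, where $k\le K-1$ and $a=0$ exactly when $l=0$. These classes were not served before the block, and no later class is served during it. No capacity is idle in the block. Balancing work gives
$$r_l(b-a)\delta=W_k-W_l+(r_l-r_k)b\delta,$$
which is (2). ∎

**Lemma 2.** *Consider a policy under which classes $k<J$ are empty at $t_a$. From then on, suppose that they receive $\rho_k$ and class $J$ receives $r_{J-1}$. Suppose that $y_J>0$ on $[t_a,f)$, where $t_a<f\le T$, and that either $f=T$, or $J=K$ and $y_K(f)=0$. Set*
$$\beta_i=c_J\int_{t_{i-1}}^{t_i}(f-t)^+dt,\qquad i>a.$$
*Then (1) holds and $\Gamma_{J,i}\ge\beta_i$ for all $i>a$, and $\pi_{J,a}=c_J(f-t_a)$.*

*Proof.* Let $t_{p-1}<f\le t_p$. In any period after $p$, the price is zero and the system stays empty. Thus $\pi_{J,p}=0$ and
$$\beta_p=c_J(f-t_{p-1})^2/2\le\Gamma_{J,p},$$
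with equality if and only if $f=t_p$. It follows that $\sigma_{J,p}=f-t_{p-1}$, that class $J$ satisfies (1) in period $p$, and that $\pi_{J,p-1}=c_J(f-t_{p-1})$.

For $a<i<p$, backward induction gives $\Gamma_{J,i}=\beta_i$ and $\pi_{J,i-1}=c_J(f-t_{i-1})$. Classes $k<J$ have indices above the prices. Classes $k>J$ exist only if $f=T$, and then their indices are below the prices. ∎

### A.3. Section 4 Proofs

**Proof of Theorem 2.** Fix $\delta$, and let $F(w,T)$ be the optimal cost as a function of the initial workloads and the horizon. Multiplying workloads and all times by $\alpha$ multiplies costs by $\alpha^2$. Hence
$$U(\alpha):=F(\alpha w,\alpha T)=\alpha^2V(\delta/\alpha).\tag{12}$$

For horizons near $T$, regard policies as elements of one compact set, defined on sufficiently many periods of length $\delta$. Costs and trajectories are continuous in the policy and the data, so limits of optimal policies are optimal. Because the optimal trajectory is unique, $e=e(w,T)$ is continuous.

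For $T'>T$, the difference $F(w,T')-F(w,T)$ is at most the cost accrued on $[T,T']$ by a policy optimal for $T$. It is at least the cost accrued there by a policy optimal for $T'$. Trajectories are uniformly Lipschitz in time, so $\partial F/\partial T=e$. By continuity of $e$,
$$U(\alpha)=F(\alpha w,T)+(\alpha-1)Te+o(|\alpha-1|).$$

By Theorem 1, $F(\alpha w,T)$ is a maximum over $\beta$ of affine functions of $\alpha$ with slopes $\sum_kw_k\pi_{k,0}$. Their coefficients are continuous in $\beta$. Taking $u=0$ in (11) shows that every maximizer satisfies $\sum_i\beta_i\le C(0)$, so for $\alpha$ near 1 we may restrict $\beta$ to a compact set. For such a maximum, the right and left derivatives are the largest and smallest slopes among the maximizers (Danskin 1967).

By (12), $U'_\pm(1)=2V-\delta V'_\mp$, which gives (3). The last claim follows from Lemma 1(e). ∎

**Proof of Theorem 3.** On an interval where $n$ is constant, the dynamics and (1) are semialgebraic conditions. Off $\mathcal D^*$, they uniquely determine the prices, the workloads at the epochs, and the allocations within blocks. By the Tarski–Seidenberg theorem, these are semialgebraic functions of $\delta$.

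A semialgebraic function of one variable is analytic off a finite set, and a semialgebraic subset of the line is a finite union of points and intervals (Bochnak et al. 1998). So, outside a locally finite set, these functions and $V$ are analytic. Outside such a set, the blocks, the indices $j_i$ and $m_k$, and the set of free classes are also locally constant. Fix such a $\delta\notin\mathcal D^*$. Lemma 1(e) gives $Q>0$ for closed blocks.

Consider the problem with data $(\alpha w,\alpha T)$ and review length $\delta$. By scaling, it has the same discrete structure for $\alpha$ near 1. A dot denotes $d/d\alpha$ at $\alpha=1$. Only the last period changes length, with $\dot\Delta_n=T$. The preceding proof gives $U'(\alpha)=\sum_kw_k\pi_{k,0}+Te$, so by (12),
$$\delta^2V''-2\delta V'+2V=U''(1)=\sum_kw_k\dot\pi_{k,0}+T\dot e.\tag{13}$$

*Prices.* If class $k$ starts period $i$ nonempty and is served, then $\dot B_{k,i}=\dot\beta_i/\sigma_{k,i}$. For $i=n$, this uses $\beta_n\le c_k\Delta_n^2/2$, which gives $B_{k,n}=\sqrt{2c_k\beta_n}$.

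Fix a block with last period $b$. Lemma 1(c) gives $\dot\beta_i=g_i\dot\beta_b$ throughout the block. By Lemma 1(b), the classes that clear in it contribute $N\dot\beta_b$ to (13). Each class $k\ge j_n$ contributes $w_kc_kT$ through $\dot\pi_{k,0}$.

*Capacity.* Let $S_i$ be the service received by class $j_i$ up to $t_i$, so that $S_i=0$ at unlinked epochs. Set $u_{K+1,i}=0$. In each period of the block,
$$\sum_{k:\,m_k=i}\frac{y_k(t_{i-1})}{\sigma_k}+u_{j_i,i}=r_{j_i-1},$$
where
$$y_k(t_{i-1})=\alpha w_k+\rho_kt_{i-1}-S_{i-1}\mathbf 1\{k=j_{i-1}\},\qquad \Delta_iu_{j_i,i}=S_i-S_{i-1}\mathbf 1\{j_i=j_{i-1}\}.$$
A free class has $\dot\sigma_k=\dot\beta_i/(c_k\sigma_k)$. Any other clearing class has $\sigma_k=\delta$, by Lemma 1(d). If $j_i=j_{i-1}$, then $\sigma_{j_i,i}=\Delta_i$. Differentiating therefore gives
$$\sum_{m_k=i}\frac{w_k}{\sigma_k}-\dot\beta_i\sum_{\substack{m_k=i\\k\text{ free}}}\frac{y_k(t_{i-1})}{c_k\sigma_k^3}-\frac{\dot S_{i-1}}{\sigma_{j_{i-1},i}}+\frac{\dot S_i-u_{j_i,i}\dot\Delta_i}{\Delta_i}=0 .$$
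Multiply by $g_i$ and sum over the block. The intermediate terms $\dot S_i$ cancel, leaving
$$N-Q\dot\beta_b+\frac{\dot S_b-u_{j_b,b}\dot\Delta_b}{\Delta_b}=0 .$$

In a closed block the last term vanishes. Hence $\dot\beta_b=N/Q=\xi$, and $N\xi=2N\xi-Q\xi^2$.

In an open block, $\beta_n=c_{j_n}\Delta_n^2/2$, so again $\dot\beta_n=\xi$. In this case $\dot S_n=u_{j_n,n}T+\Delta_n(Q\xi-N)$.

Finally, $e=\alpha\sum_{k\ge j_n}c_k(w_k+\rho_kT)-c_{j_n}S_n$. Therefore
$$T\dot e=\sum_{k\ge j_n}c_k\big(w_kT+(\rho_k-u_{k,n})T^2\big)+\sum_{\text{open block}}(N\xi-Q\xi^2).$$
Substituting into (13) gives (4). ∎

### A.4. Proof of Theorem 4

Put $J=\kappa+1$ and let $t_{p-1}<H\le t_p$. Since $\delta\le\delta_0<H-\tau_\kappa$, we have $t_{p-1}>\tau_\kappa$. In each period $i<p$, use the time average of the $c\mu$ allocation over that period. From period $p$ on, give $\rho_k$ to each class $k<J$ and the rest to class $J$.

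The resulting trajectory linearly interpolates the $c\mu$ trajectory up to $t_{p-1}$ and agrees with it afterward. For $k\le\kappa$, interpolating $(W_k-r_kt)^+$ adds a triangle of area $r_k\delta^2\theta_k(1-\theta_k)/2$. For $k>\kappa$, this function is linear on $[0,H]$ and is unchanged. The cost is therefore the right side of (5).

To verify optimality, use the prices of Lemma 2 with $f=H$ for $i\ge p$. For $i<p$, define $\beta_i=\Gamma_{j_i,i}$ backward in time, where $j_i\le J$ refers to the constructed trajectory. By (10), $\pi_{J,i}=c_J(H-t_i)$ for $i<p$.

The ordering of the indices gives (1), provided that $\sigma_{k,i}=\delta$ whenever a class $k\le\kappa$ clears in period $i$. In that case $t_i\le\tau_k+\delta$, and so
$$\beta_i\ge\Gamma_{J,i}=c_J\delta\Big(H-t_i+\frac\delta2\Big)\ge c_J\delta\Big(H-\tau_k-\frac\delta2\Big)\ge\frac{c_k\delta^2}2,$$
where the last step uses $\delta\le\delta_0$. This proves (5).

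With $m=\lfloor\tau_k/\delta\rfloor$, we have $\delta^2\theta_k(1-\theta_k)=(\tau_k-m\delta)((m+1)\delta-\tau_k)$. Its derivative jumps upward by $2\tau_k$ at each point $\tau_k/b$ and is continuous elsewhere. This identifies the kinks.

Fix $\eta>0$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily small $\delta$ for which each $\tau_k/\delta$, $k\le\kappa$, is within $\eta$ of an integer. For these, $V(\delta)-V(0)\le c_1\eta\delta^2/2$. Once $\delta\le\tau_1$, some $\delta'\in[\delta/2,\delta]$ has $\theta_1=\frac12$, and then
$$V(\delta')-V(0)\ge(c_1-c_2)r_1\delta^2/32 .$$
For small $\eta$, this gives $V(\delta')>V(\delta)$, so $V$ is not nondecreasing near zero. It is not nonincreasing either, since $V(\delta')>V(0)=V(0+)$. ∎

### A.5. Section 6 Proofs

Write $c=c_{K-1}$, $f_0=\varphi(r\delta)$, and $v=f_0/\delta-1$. The function $f_0$ is continuous, piecewise linear, and nondecreasing. It exceeds $\delta$ when $\delta<T$.

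**Proof of Theorem 5.**

*Step 1: The thresholds.* The function $A$ decreases strictly from $\infty$ to $r\tau$ on $(0,\sqrt{c_1}]$ and is constant afterward. Thus $z_b$ is continuous and strictly decreasing, with $A(z_b)=r\delta$, $z_b(\tau)=\sqrt{c_1}$, and $z_b(\Theta)=\sqrt c$. Moreover,
$$\delta z_b=\frac1r\sum_{k<K}w_k\max\{z_b,\sqrt{c_k}\}$$
is nonincreasing in $\delta$.

The map $z\mapsto2c_K\varphi(A(z))/(z^2+c_K)$ is continuous and strictly decreasing. It equals $\bar\delta$ at $\sqrt{c_K}$ and tends to zero at infinity. Hence $z_s$ is well defined, continuous, strictly decreasing, and greater than $\sqrt{c_K}$. Also,
$$z_b\ge z_s\iff(\delta z_b)^2\ge c_K\delta(2f_0-\delta).\tag{14}$$
The expression $\delta(2f_0-\delta)$ is strictly increasing, with derivative $2(f_0-\delta)+2\delta f_0'$. So $z=z_b$ on $(\tau,\hat\delta)$, and $z=z_s>z_b$ on $(\hat\delta,\bar\delta)$.

Evaluating the infimum in (6) gives
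$$\Psi(v)=\begin{cases}2v\sqrt{cc_K},&0\le v\le1,\\ 2\sqrt{cc_K(2v-1)},&1\le 2v-1\le c/c_K,\\ c+c_K(2v-1),&2v-1\ge c/c_K.\end{cases}$$
Thus $\Psi$ is concave and continuously differentiable, with $\Psi(0)=0$ and $2c_K\le\Psi'<2c$. Since $\delta v'\ge-1-v$, we have, wherever $f_0$ is differentiable,
$$\frac d{d\delta}\big[\delta^2(c+\Psi(v))\big]\ge\delta(2\Psi-v\Psi')+\delta(2c-\Psi')>0 .$$
After multiplication by $\delta^2$, the left side of (6) is therefore nonincreasing and the right side is increasing.

Condition (6) holds at $\Theta$. It also holds on $(\hat\delta,\bar\delta)$, where (14) gives $z_b^2<c_K(1+2v)\le c+\Psi(v)$. Hence (6) holds exactly on $[\underline\delta,T]$, and $\underline\delta\le\min\{\Theta,\hat\delta\}$.

*Step 2: The role of $\Psi$.* For $\delta<T$, put
$$\beta_2^0=c_K\int_{t_1}^{t_2}(f_0-t)^+dt=\frac{c_K\delta^2}2\big[v^2-((v-1)^+)^2\big].$$
We have $\sqrt{2\beta_2^0/c}\le\delta v\le T-\delta$. At this price, the constraint $s\le\Delta_2=\min\{\delta,T-\delta\}$ in $B_{K-1,2}$ can be replaced by $s\le\delta$. Thus
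$$\beta_2=\beta_2^0\quad\Longrightarrow\quad \delta B_{K-1,2}+\frac{c\delta^2}2=\frac{\delta^2}2\big(c+\Psi(v)\big).\tag{15}$$

*Step 3: Optimality.* Let $\delta\in[\underline\delta,\bar\delta)$. In period 1, give each class $k<K$ the capacity $\rho_k+w_k/\sigma_k$, where $\sigma_k=\delta\min\{1,z/\sqrt{c_k}\}$. Give class $K$ the remainder, $r-A(z)/\delta\ge0$. In later periods, give $\rho_k$ to each class $k<K$ and $r$ to class $K$.

We have $f>\delta$, since either $f=f_0$ or $f=\delta(z_s^2+c_K)/(2c_K)$. So class $K$ has workload $w_K-r_Kt+A(z)\min\{t/\delta,1\}>0$ on $[0,f)$, and it is empty afterward if $f<T$. Integration gives the cost (7).

Set $\beta_1=z^2\delta^2/2$, and take the later prices from Lemma 2 with $J=K$ and $a=1$. It remains to check (1) in period 1.

Since $z\ge z_s$, we have $\Gamma_{K,1}=c_K(\delta f-\delta^2/2)\le\beta_1$. If $z=z_s$, equality holds. If $z=z_b$, class $K$ receives nothing. So class $K$ satisfies (1).

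For the other classes, it suffices that $\Gamma_{K-1,1}\ge\beta_1$. If $z=z_s$, this follows from the ordering of the indices. If $z=z_b$, then $\beta_2=\beta_2^0$, and $\pi_{K-1,1}=B_{K-1,2}$ by Lemma 2 and (10). By (15), the required inequality is then (6). Hence the policy is optimal.

For $\Theta_K\le\delta\le T$, take $\beta_1=c_K\Theta_K^2/2$ and all later prices zero. Then $\sigma_{k,1}=\Theta_K\sqrt{c_K/c_k}$, $\sum_kw_k/\sigma_{k,1}=r_K$, and $\Gamma_{k,1}=c_k\delta^2/2\ge\beta_1$. Clearing every class at $\sigma_{k,1}$ and keeping it empty satisfies (1). Its cost is the stated constant.

*Step 4: The converse in (i).* Suppose that the optimal policy clears classes $1,\dots,K-1$ in period 1. We may assume $\delta<T$. For an optimal $\beta$, put $\tilde z=\sqrt{2\beta_1}/\delta$. The capacity constraint gives $A(\tilde z)\le r\delta$, so $\delta\ge\tau$ and $\tilde z\ge z_b$.

If the system is empty at time $\delta$, then $\beta_2=0$. Otherwise class $K$ receives $r$ from time $\delta$ until it empties, and its emptying time, capped at $T$, is some $\tilde f\le f_0$. Parts (c) and (d) of Lemma 1 then force the prices from period 2 on to be those of Lemma 2 with $\tilde f$. In both cases $\beta_2\le\beta_2^0$.

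Class $K-1$ is served in period 1, so by (15),
$$\frac{z_b^2\delta^2}2\le\beta_1\le\Gamma_{K-1,1}\le\delta B_{K-1,2}+\frac{c\delta^2}2\le\frac{\delta^2}2\big(c+\Psi(v)\big).$$
Thus (6) holds, and $\delta\ge\underline\delta$.

*Step 5: The derivative.* Let $\delta\in(\underline\delta,\bar\delta)$. If $z>z_b$, then $A(z)<r\delta$ and $t_1$ is linked. If $z=z_b$, then $z<\sqrt{c_1}$ and class 1 clears strictly before $\delta$. In both cases, the block that serves class $K$ ends at $T$ or with an empty system. No block is aligned, so the prices in Step 3 are unique.

We evaluate (3) class by class. A class $k<K$ has cost $c_kw_k\sigma_k/2$ and $\pi_{k,0}=c_k\sigma_k/2+\beta_1/\sigma_k$. Its contribution to $\delta V'$ is
$$w_k\Big(\frac{c_k\sigma_k}2-\frac{\beta_1}{\sigma_k}\Big)=-\frac\delta2w_k(z^2-c_k)^+ .$$
Class $K$ has $\pi_{K,0}=c_Kf$ and $Ty_K(T)=f\,(w_K+A(z)-r_Kf)$. By (7), it contributes $c_KA(z)(f-\delta)$. This proves (8). The right side of (8) is continuous on $[\underline\delta,\bar\delta)$, so it also gives the right derivative at $\underline\delta$.

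*Step 6: The two regimes.* Where $z=z_s$, substitute $f=\delta(z^2+c_K)/(2c_K)$ into (8) to obtain
$$V'=\frac12\sum_{k<K}w_k\sqrt{c_k}\Big(\zeta_k-\frac{c_K}{\zeta_k}\Big),\qquad \zeta_k=\min\{z,\sqrt{c_k}\}>\sqrt{c_K}.\tag{16}$$
This is positive. Since $z_s$ is strictly decreasing, it is constant while $z\ge\sqrt{c_1}$ and strictly decreasing afterward.

On $(\underline\delta,\hat\delta)$, (8) reads
$$V'=c_Kr(f_0-\delta)-\frac12\sum_{k<K}w_k(z^2-c_k)^+ .\tag{17}$$
Away from finitely many points, $Y+Z/z=r\delta$ with $Y$ and $Z>0$ locally constant. Thus $z'=-rz^2/Z$, and differentiating (17) gives (9).

As $\delta$ increases, $z$ and $Y$ do not increase and $Z$ does not decrease. The value of $\chi$ can only drop from $\rho_K/r_K$ to $-1$. Hence $V''$ is nonincreasing. Since $V'$ is continuous, it is concave on this interval.

*Step 7: The shape.* Put $\delta^\circ=\min\{\hat\delta,\Theta\}$. For $\delta\ge\Theta$ we have $z_b^2\le c$, so the sum in (17) vanishes. Together with (16), this shows that $V'>0$ on $(\delta^\circ,\bar\delta)$.

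If $\delta^\circ=\underline\delta$, take $\delta_m=\underline\delta$. Otherwise $V'(\delta^\circ)>0$, because either (17) applies at $\delta^\circ=\Theta$, or $z_b=z_s$ at $\delta^\circ=\hat\delta$ and (16) applies. By concavity of $V'$, there is $\delta_m\in[\underline\delta,\delta^\circ)$ with $V'<0$ on $(\underline\delta,\delta_m)$ and $V'>0$ on $(\delta_m,\delta^\circ]$. With the continuity of $V$ and Step 3, this proves (ii).

Concavity also gives $\delta_c\in[\delta_m,\hat\delta]$ such that $V'$ is nondecreasing on $(\underline\delta,\delta_c)$ and nonincreasing on $(\delta_c,\hat\delta)$. By continuity and (16), $V'$ remains nonincreasing and positive up to $\bar\delta$. It is zero afterward. This proves (iii). ∎

**Proof of Theorem 6.** The quantities $\Theta$, $z_b$, and $f_0$ do not depend on $c_K$. Take $\delta=\Theta-c_K^{3/4}$ and let $c_K\downarrow0$. Since $K\ge3$, we have $\tau<\Theta$, and $A$ has a strictly negative right derivative at $\sqrt c$. Hence $z_b^2-c$ is positive and of exact order $c_K^{3/4}$.

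Since $\Theta<T$, $v$ tends to a positive limit, so $\Psi(v)$ is of exact order $c_K^{1/2}$. For small $c_K$, condition (6) therefore holds, and $\delta\ge\underline\delta$. The inequality in (14) also holds, so $z=z_b$. By (8),
$$V'_+(\delta)\le c_KrT-\frac{w_{K-1}}2(z_b^2-c)<0$$
for small $c_K$. Thus $\delta<\delta_m$, and the remaining claims follow from Theorem 5(ii). ∎
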